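# On the exact rates of a line-search Bregman projection method for unconstrained pseudomonotone variational inequalities in $L^p$, $p>2$

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the worst-case speed of the Mann-type projection method of Ceng, Liou and Yin in $L^p$, $2<p<\infty$, when the feasible set is the whole space and the asymptotically nonexpansive mapping is the identity. Let $1/p+1/q=1$. For a Lipschitz pseudomonotone operator and a solvable problem, the smallest of the first $n$ residuals is $O(n^{-1/(2p-2)})$. Under a global error bound, the Bregman distance to the solution is $O(n^{-1/(p-2)})$, and it is $O(n^{-q/(p-2)})$ if the operator is also cocoercive. Affine examples in dimension at most four show that none of these exponents can be increased, for any admissible parameters. In particular, for $Fx=x-z$ in $\ell_p^m$, the worst-case Bregman error decays linearly if $z=0$ or $z$ has no zero coordinate, and has exact order $n^{-q/(p-2)}$ otherwise.

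**Keywords:** pseudomonotone variational inequality; line-search method; Bregman projection; convergence rate; lower bound

**Mathematics Subject Classification:** 47H05, 47J20, 47J25, 65K15

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $F:E\to E^*$. The variational inequality problem asks for $z\in C$ such that
$$\langle Fz,x-z\rangle\ge0,\quad\forall x\in C.$$

Korpelevich's extragradient method [1] solves this problem in Euclidean space when $F$ is monotone with a known Lipschitz constant. Iusem and Svaiter [2] and Solodov and Svaiter [3] used a line search to construct a separating half-space instead. Reich et al. [4] proposed another half-space for pseudomonotone operators in Hilbert spaces. Banach space methods were given by Iusem and Nasri [5] and by Eskandani et al. [6].

Ceng, Liou and Yin [7] combined the step of [6] with Mann iterations in $p$-uniformly convex and uniformly smooth spaces. Let $J$ be the duality mapping, $D$ the Bregman distance and $\Pi$ the Bregman projection associated with $\|\cdot\|^p/p$. Let $T_1,\dots,T_N$ be Bregman relatively nonexpansive mappings, repeated cyclically. When the asymptotically nonexpansive mapping in [7] is the identity, their first method reads as follows.

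**Algorithm 1.1** ([7, Algorithm 3.1]). *Let $\mu>0$, $\lambda\in(0,1/\mu)$, $l\in(0,1)$, $\{\sigma_n\}\subset(0,1)$ and $x_1\in C$.*

*Step 1.* Put $w_n=J^{-1}(\sigma_nJx_n+(1-\sigma_n)JT_nx_n)$, $y_n=\Pi_CJ^{-1}(Jw_n-\lambda Fw_n)$ and $r_n=w_n-y_n$.

*Step 2.* Put $t_n=w_n-\tau_nr_n$, where $\tau_n$ is the largest $\tau\in\{1,l,l^2,\dots\}$ with
$$\langle Fw_n-F(w_n-\tau r_n),r_n\rangle\le\frac\mu2D(w_n,y_n).\tag{1.1}$$

*Step 3.* Put $x_{n+1}=\Pi_{C_n}w_n$, where
$$C_n=\Big\{x\in C:\langle Ft_n,w_n-x\rangle\ge\frac{\tau_n}{2\lambda}D(w_n,y_n)\Big\}.$$

The method is called accelerated in [7], but no rate is given there. In Euclidean space, extragradient-type methods converge linearly under an error bound [8]. Dang and Lan [9] proved complexity bounds for non-Euclidean extragradient methods. The closest work known to us is that of Azizian et al. [10], who showed that the rate of Bregman proximal methods depends on the geometry of the regularizer at the solution. Both [9] and [10] use strongly convex regularizers, which excludes $\|\cdot\|^p/p$ for $p>2$. Bargetz and Medjic [11] studied rates in Banach spaces for Bregman projections onto fixed subspaces.

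The purpose of this paper is to find the exact worst-case rates of Algorithm 1.1 for $C=E=L^p$, $p>2$. Suppose that $F$ is Lipschitz and pseudomonotone, and has a zero $z$ fixed by every $T_i$. We obtain the following orders, where $1/p+1/q=1$.

| Further assumptions | Quantity | Exact order | Lower bound |
|---|---|---|---|
| none | $\min_{k\le n}\Vert Fw_k\Vert$ | $n^{-1/(2p-2)}$ | skew affine maps on $\ell_p^4$ |
| error bound | $D(z,x_n)$ | $n^{-1/(p-2)}$ | one skew affine map on $\ell_p^4$ |
| error bound, cocoercivity | $D(z,x_n)$ | $n^{-q/(p-2)}$ | $Fx=x-z$ on $\ell_p^2$ |

The upper bounds are independent of the dimension. The lower bounds hold for all admissible $\lambda,\mu,l$ and use $T_i=I$, so they also limit any rate theorem for the general method of [7].

In the first row the example depends on $n$. In the third row only the starting point depends on $n$. The second order is attained along a single orbit. For $p>5$, the second and third orders are both attained on open sets of starting points, by suitable affine operators.

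The cause is the same in all examples. Coordinates in which $z$ vanishes oscillate with a small amplitude $\varepsilon$. They absorb almost the whole projection step, while a much larger residual, of order $\varepsilon^{q/2}$, remains in the other coordinates. Proposition 3.4 shows that a different trial direction improves all three orders.

## 2. Preliminaries

Throughout, $2<p<\infty$ and $E$ is a real space $L^p$, for instance $\ell_p^m$. Then $E^*=L^q$, $Jx=|x|^{p-2}x$ and $J^{-1}\xi=|\xi|^{q-2}\xi$. We also apply $J$ to single coordinates and to blocks of coordinates. Note that
$$(p-1)(q-1)=1,\qquad(p-1)(2-q)=p-2,\qquad p+q>4.$$
We write $A\lesssim B$ if $A\le cB$ for a constant $c$, and $A\asymp B$ if $A\lesssim B\lesssim A$.

The Bregman distance is $D(x,y)=\frac1p\|x\|^p-\langle Jy,x\rangle+\frac1q\|y\|^p$. It satisfies $D(x,y)+D(y,x)=\langle Jx-Jy,x-y\rangle$ and
$$D(z,w)-D(z,w')=D(w',w)+\langle Jw-Jw',w'-z\rangle\le\langle Jw-Jw',w-z\rangle.\tag{2.1}$$
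The function $\xi\mapsto D(z,J^{-1}\xi)$ is convex.

An operator $F$ is pseudomonotone if $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$. The only property of a Bregman relatively nonexpansive mapping $T$ that we use is $D(z,Tx)\le D(z,x)$ for $z\in\operatorname{Fix}(T)$.

For $\xi,h\in L^q$, define
$$Q_\xi(h)=\int h^2(|\xi|+|h|)^{q-2},$$
where the integrand is zero when $h=0$. The next two lemmas are standard estimates for such shifted powers; compare [12].

**Lemma 2.1.** *With constants depending only on $p$,*
$$D(w,y)\asymp\int|w-y|^2(|w|+|y|)^{p-2},\tag{2.2}$$
$$D(w,y)\asymp\langle Jw-Jy,w-y\rangle\asymp Q_{Jw}(Jw-Jy),\tag{2.3}$$
$$\|w-y\|^p\lesssim D(w,y)\lesssim\|w-y\|^2(\|w\|+\|y\|)^{p-2}.\tag{2.4}$$

*Proof.* Let $\phi(\xi)=|\xi|^s/s$ on $\mathbb R$, with $s>1$. The quotients
$$\frac{\phi(\xi+h)-\phi(\xi)-\phi'(\xi)h}{h^2},\qquad\frac{\phi'(\xi+h)-\phi'(\xi)}h$$
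extend to positive continuous functions on $\mathbb R^2\setminus\{0\}$, homogeneous of degree $s-2$. Hence both are comparable to $(|\xi|+|h|)^{s-2}$. Taking $s=p$ gives (2.2). Taking $s=q$ gives (2.3), because $D(w,y)$ is the Bregman distance of $\|\cdot\|^q/q$ at the pair $(Jy,Jw)$. Finally, (2.4) follows from (2.2) and Hölder's inequality. □

**Lemma 2.2.** *For $\xi,h,k\in L^q$ and $s>0$:*

(i) $Q_\xi(sh)\le\max\{s^q,s^2\}Q_\xi(h)$;

(ii) $Q_\xi(h+k)\le4Q_\xi(h)+4\|k\|^q$;

(iii) $\|h\|^2\le Q_\xi(h)(\|\xi\|+\|h\|)^{2-q}$.

*Proof.* Part (i) follows from $|\xi|+s|h|\ge\min\{s,1\}(|\xi|+|h|)$. The integrand increases with $|h|$ and is at most $|h|^q$. Together with $|h+k|\le2\max\{|h|,|k|\}$, this gives (ii). Part (iii) is Hölder's inequality with exponents $2/q$ and $2/(2-q)$. □

**Lemma 2.3.** *Let $\Psi_n\ge0$ and $c,\nu>0$.*

(i) *If $\Psi_{n+1}\le\Psi_n-c\Psi_n^{1+1/\nu}$ for all $n$, then $\Psi_n\lesssim n^{-\nu}$.*

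(ii) *If $\Psi_n\ge\Psi_{n+1}\ge\Psi_n-c\Psi_n^{1+1/\nu}$ for all $n$ and $0<c\Psi_1^{1/\nu}\le\frac12$, then $\Psi_n\gtrsim n^{-\nu}$.*

*Proof.* In (i), as long as the terms are positive, $\Psi_n^{-1/\nu}$ increases by at least $c/\nu$ at each step. In (ii), its increments are bounded. □

The last lemma is the familiar covering argument from dynamics.

**Lemma 2.4.** *Let $\rho$ be a continuous real function on a metric space with subsets $S_1,S_2,\dots$. Let $\mathcal I=[\rho_-,\rho_+]$ and $M\in\mathbb N\cup\{\infty\}$. For each $n<M$, suppose that $V$ maps $S_n\cap\rho^{-1}(\mathcal I)$ continuously into $S_{n+1}$ and that, on this set,*
$$\rho(x)=\rho_-\Rightarrow\rho(Vx)>\rho_+,\qquad\rho(x)=\rho_+\Rightarrow\rho(Vx)<\rho_-.\tag{2.5}$$
*If $S_1$ contains a path on which $\rho$ takes both values $\rho_\pm$, then some point $x$ of the path satisfies $V^{n-1}x\in S_n\cap\rho^{-1}(\mathcal I)$ for all integers $1\le n\le M$.*

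*Proof.* Restrict the path to a compact parameter interval on which $\rho\in\mathcal I$, with the values $\rho_\pm$ at the ends. By (2.5), its image under $V$ contains a subpath of the same kind. Repeating this gives nested compact parameter intervals. Choose a point in their intersection. □

## 3. Main results

From now on $C=E$. We assume that:

(C1) $F:E\to E^*$ is $L$-Lipschitz and pseudomonotone, and $Fz=0$.

(C2) Each $T_i$ is Bregman relatively nonexpansive and $T_iz=z$.

Some statements also use the following conditions.

(C3) (Error bound.) There is $\gamma>0$ with $\|Fx\|\ge\gamma\|x-z\|$ for all $x$.

(C4) (Cocoercivity.) $\|Fx-Fy\|^2\le L\langle Fx-Fy,x-y\rangle$ for all $x,y$.

A Lipschitz strongly monotone operator satisfies (C3) and, after enlarging $L$, also (C4). Unless stated otherwise, constants in this section depend only on $p,\lambda,\mu,l,L,\gamma$ and a bound for $\|z\|$ and $\|x_1\|$.

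For a point $w$, let $y,r,\tau,t$ be computed from $w$ as in Algorithm 1.1, and let $Vw$ be the outcome of Step 3. Thus $x_{n+1}=Vw_n$. Put
$$d=D(w,y),\qquad\delta=\frac{\tau d}{2\lambda},\qquad\Delta(w)=D(z,w)-D(z,Vw).$$
If $Fw=0$, then $Vw=w$.

**Lemma 3.1.** *Suppose that $Fw\ne0$. Then*
$$\tau\ge\min\Big\{1,\frac{l\mu d}{2L\|r\|^2}\Big\},\tag{3.1}$$
*and there is a unique $\kappa>0$ such that*
$$JVw=Jw-\kappa Ft,\qquad\langle Ft,w-Vw\rangle=\delta.\tag{3.2}$$
*Moreover, $\langle Ft,t-z\rangle\ge0$ and*
$$\Delta(w)\ge D(Vw,w)+\kappa\big[(1-\lambda\mu)\delta+\langle Ft,t-z\rangle\big].\tag{3.3}$$

*Proof.* The left side of (1.1) is at most $L\tau\|r\|^2$, which gives (3.1). Since $\lambda\langle Fw,r\rangle=D(w,y)+D(y,w)\ge d$, rule (1.1) yields
$$\langle Ft,w-t\rangle\ge\tau d\Big(\frac1\lambda-\frac\mu2\Big)=(2-\lambda\mu)\delta.$$
In particular, $Ft\ne0$. Relations (3.2) are the optimality conditions for the projection onto the half-space. Pseudomonotonicity gives $\langle Ft,t-z\rangle\ge0$. Now apply (2.1) with $w'=Vw$, and use
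$$\langle Ft,Vw-z\rangle=\langle Ft,w-t\rangle-\delta+\langle Ft,t-z\rangle.\qquad\square$$

By (C2) and convexity, $D(z,w_n)\le D(z,x_n)$. Hence
$$D(z,w_{n+1})\le D(z,x_{n+1})=D(z,w_n)-\Delta(w_n),\tag{3.4}$$
and the iterates are bounded.

The estimate (3.18) of [7] bounds the decrease from below by a multiple of $(\tau d)^p$. Combined with (3.1), it gives $d^{2(p-1)}$. The next lemma halves this exponent.

**Lemma 3.2.** *For $w$ in a bounded set,*
$$\Delta(w)\gtrsim d^{p-1}\gtrsim\|Fw\|^{2p-2}.$$
*If (C4) holds, then*
$$\Delta(w)\gtrsim\|Fw\|^{2+2(p-2)/q}.$$

*Proof.* We may assume that $Fw\ne0$. Write $Q=Q_{Jw}$. By Lemmas 2.1 and 2.2,
$$\|Fw\|^2\lesssim Q(Fw)\asymp d\lesssim1,\qquad\|r\|\lesssim d^{1/p}.$$
Thus (3.1) gives
$$\tau\gtrsim d^{1-2/p},\qquad\delta\gtrsim d^{2/q}.\tag{3.5}$$

Put $e=Ft-Fw$. If $\kappa\le1$, then (3.2), (2.3) and Lemma 2.2 give
$$\kappa\delta\asymp Q(\kappa Ft)\le\kappa^qQ(Ft)\lesssim\kappa^q(d+\|e\|^q).$$
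Therefore
$$\kappa\gtrsim\min\big\{\tau^{p-1},\ \delta^{p-1}\|e\|^{-p}\big\},\tag{3.6}$$
where the second entry is $+\infty$ if $e=0$. This also holds when $\kappa>1$, since $\tau\le1$.

We have $\|e\|\le L\tau\|r\|\lesssim\tau d^{1/p}$. By (3.3), (3.5) and (3.6),
$$\Delta(w)\gtrsim\kappa\delta\gtrsim\min\{\tau^pd,\ \delta^p\|e\|^{-p}\}\gtrsim d^{p-1}.$$

Now assume (C4). Rule (1.1) gives $\|e\|^2\le L\tau\mu d/2\lesssim\delta$, and so
$$\kappa\gtrsim\min\{\tau^{p-1},\delta^{(p-2)/2}\}\gtrsim d^{(p-2)/q}.$$
Also, $\langle Ft,t-z\rangle\ge\|Ft\|^2/L$. The bracket in (3.3) is therefore at least a constant multiple of $\|e\|^2+\|Ft\|^2\ge\frac12\|Fw\|^2$. Since $d\gtrsim\|Fw\|^2$, the second estimate follows. □

**Theorem 3.3.** *Let $C=E=L^p$, $p>2$, and assume (C1) and (C2). Algorithm 1.1 has the following properties.*

(i) $\min_{k\le n}\|Fw_k\|\lesssim n^{-1/(2p-2)}$.

(ii) *Under (C3),*
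$$D(z,x_n)\lesssim n^{-\nu},\qquad\min_{k\le n}\|w_k-z\|\lesssim n^{-\nu/2},$$
*with $\nu=1/(p-2)$. Under (C3) and (C4), these bounds hold with $\nu=q/(p-2)$.*

(iii) *Under (C3), $D(z,x_n)$ decays geometrically if $z=0$, or if $E=\ell_p^m$ and $z$ has no zero coordinate. In the latter case the constants also depend on $m$ and $z$.*

*Proof.* (i) Sum (3.4) and use Lemma 3.2.

(ii) With the respective value of $\nu$, Lemma 3.2, (C3) and (2.4) give
$$\Delta(w_n)\gtrsim\|w_n-z\|^{2+2/\nu}\gtrsim D(z,w_n)^{1+1/\nu}.$$
Lemma 2.3 and (3.4) yield the first bound. Summing (3.4) over $n/2\le k\le n$ gives
$$n\min_{k\le n}\|w_k-z\|^{2+2/\nu}\lesssim n^{-\nu},$$
which is the second.

(iii) Let $z=0$. On bounded sets, $\|Jw\|=\|w\|^{p-1}\lesssim\|Fw\|$. Lemma 2.2(iii) then gives $d\gtrsim\|Fw\|^q$. Hence
$$\Delta(w)\gtrsim d^{p-1}\gtrsim\|w\|^p\asymp D(0,w).$$

Now let $z\in\ell_p^m$ have no zero coordinate. By (ii) and (2.4), after a bounded number of steps each coordinate of $w=w_n$ has modulus at least $\frac12\min_i|z_i|$. Then (2.2) gives $\|r\|^2\lesssim d$ and $\|Vw-w\|^2\lesssim D(Vw,w)$. Consequently $\tau\gtrsim1$ and $\|Ft\|\lesssim d^{1/2}$. By (3.2), $\|Vw-w\|\ge\delta/\|Ft\|\gtrsim d^{1/2}$. Thus $\Delta(w)\gtrsim d\gtrsim D(z,w)$. □

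For comparison, we replace the trial direction by the normalized duality image of $Fw_n$. Directions given by duality mappings are familiar from Landweber-type methods [13].

**Proposition 3.4.** *Let $C=E=L^p$, $p>2$, and assume (C1) and (C2). In Algorithm 1.1, replace $r_n$ by $\lambda\|Fw_n\|^{2-q}J^{-1}Fw_n$ and $D(w_n,y_n)$ by $\|r_n\|^2$. Then $\min_{k\le n}\|Fw_k\|\lesssim n^{-1/p}$. Under (C3), $D(z,x_n)\lesssim n^{-2/(p-2)}$.*

*Proof.* Now $\|r\|=\lambda\|Fw\|$ and $\lambda\langle Fw,r\rangle=\|r\|^2=d$, so the proof of Lemma 3.1 still applies. By (3.1), $\tau\gtrsim1$. Therefore $\delta\asymp\|Fw\|^2$, while $\|Ft\|\lesssim\|Fw\|$. It follows that
$$\Delta(w)\gtrsim\|Vw-w\|^p\ge(\delta/\|Ft\|)^p\gtrsim\|Fw\|^p.$$
Conclude as in Theorem 3.3. □

## 4. Examples

We now show that the exponents in Theorem 3.3 are optimal. Fix any $p>2$, $l\in(0,1)$ and $\lambda,\mu>0$ with $\lambda\mu<1$. Take $T_i=I$, so that $w_n=x_n$ and $x_{n+1}=Vx_n$.

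**Example 4.1.** Let $E=\ell_p^m$ and $Fx=x-z$. This operator is Lipschitz and strongly monotone.

**Theorem 4.2.** *In Example 4.1, suppose that $z\ne0$ has a zero coordinate. There is $c>0$ such that, for every $n$, some starting point with $\|x_1-z\|\le1$ satisfies*
$$D(z,x_k)\ge c\,n^{-q/(p-2)},\qquad\|x_k-z\|\ge c\,n^{-q/(2p-4)}\qquad(1\le k\le n).$$

*Proof.* Assume that $z_1\ne0=z_2$, and put $H=(p-1)|z_1|^{p-2}$. The plane of points $w=z+(a,b,0,\dots,0)$ is invariant under $V$. Moreover, $V$ commutes with the reflection $b\mapsto-b$.

**Claim 1.** *The constants can be chosen so that a model map has a repelling fixed point.*

Choose $\theta\in(0,1)$ slightly below the positive root of $\theta^2=2\lambda\mu(1-\theta)$, so that
$$\theta^2<2\lambda\mu(1-\theta)<\theta^2/l.$$
Since $\lambda\mu<1$, we have $\theta<3/4$. Thus $K_0:=4(1-\theta)/\theta-1/q$ is positive. Define
$$P_K(\rho)=K+\frac{\rho^q}q,\qquad\varphi_K(\rho)=\frac{\theta P_K(\rho)}{2(\rho-\theta\rho^{q-1})}-\rho.$$
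Then $\varphi_{K_0}(1)=1$ and
$$\varphi_{K_0}'(1)=\frac\theta{2(1-\theta)}-\frac{2(1-(q-1)\theta)}{1-\theta}-1<\frac32-2-1<-1.$$
Hence we can choose a small interval $\mathcal I=[\rho_-,\rho_+]$ centered at $1$, and then $K_1\in(0,K_0)$, such that for $\rho\in\mathcal I$ and $K\in[K_1,K_0]$,
$$\theta\rho^{2q-2}<\frac{\lambda\mu}2P_K(\rho)<\frac\theta l\rho^{2q-2},\qquad\rho>\theta\rho^{q-1},\qquad\varphi_K(\rho)>0,\tag{4.1}$$
$$\varphi_K(\rho_-)>\rho_+,\qquad\varphi_K(\rho_+)<\rho_-.\tag{4.2}$$

**Claim 2.** *At suitable small scales, $V$ follows the model map.*

For a large integer $j$, define $\varepsilon=\varepsilon_j$ by $l^j=\theta\lambda^{1-q}\varepsilon^{2-q}$. For $a>0$, put
$$K=\frac{\lambda^{2-q}a^2}{2H\varepsilon^q},\qquad\rho=\frac{|b|}\varepsilon.$$
Suppose that $K\in[K_1,K_0]$ and $\rho\in\mathcal I$. By symmetry, take $b>0$. All asymptotics below are uniform on this set as $j\to\infty$.

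We expand the first coordinate by Taylor's formula. In the second we use $Jb=o(b)$. This gives
$$r=\big(O(a),\ (\lambda\varepsilon\rho)^{q-1}(1+o(1))\big),\qquad d=(\lambda\varepsilon)^q(P_K(\rho)+o(1)).$$
Since $a^2\asymp\varepsilon^q=o(\varepsilon^{2q-2})$, we have $\langle r,r\rangle=(\lambda\varepsilon\rho)^{2q-2}(1+o(1))$.

Rule (1.1) reads $\tau\langle r,r\rangle\le\mu d/2$. By (4.1), it accepts $l^j$ and rejects every larger trial value. Thus $\tau=l^j$ on the whole set, and $V$ is continuous there. Furthermore,
$$Ft=\big(a(1+o(1)),\ \varepsilon(\rho-\theta\rho^{q-1}+o(1))\big),\qquad\delta=\tfrac12\theta\varepsilon^2(P_K(\rho)+o(1)).$$

Let $(a^+,b^+)$ be the coordinates of $Vw-z$. By (3.2),
$$(Ft)_1(a-a^+)+(Ft)_2(b-b^+)=\delta,$$
and both terms are nonnegative because $J^{-1}$ is increasing. Hence $|b-b^+|\lesssim\varepsilon$. From $\kappa(Ft)_2=Jb-Jb^+$ we obtain $\kappa\lesssim\varepsilon^{p-2}$. Consequently, for a constant $c_1$,
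$$0\le a-a^+\le c_1\varepsilon^{p-2}a.\tag{4.3}$$
The first term is therefore $O(\varepsilon^{p+q-2})=o(\varepsilon^2)$. Solving for $b^+$ gives
$$|b^+|/\varepsilon=\varphi_K(\rho)+o(1).\tag{4.4}$$

**Claim 3.** *Some orbit makes little progress for $M\asymp\varepsilon^{2-p}$ steps.*

Let $a_0\asymp\varepsilon^{q/2}$ correspond to $K=K_0$. Let $S_k$ be the part of the plane where
$$a_0\big(1-c_1(k-1)\varepsilon^{p-2}\big)\le a\le a_0.$$
Put $M=\lfloor c_2\varepsilon^{2-p}\rfloor$, with $c_2>0$ so small that $a>0$ and $K\in[K_1,K_0]$ on $S_k$ for $k\le M$. By (4.2)–(4.4), Lemma 2.4 applies for all large $j$. It gives an orbit with $x_k\in S_k$ for $k\le M$. Along it,
$$\|x_k-z\|\gtrsim\varepsilon^{q/2},\qquad D(z,x_k)\gtrsim\varepsilon^q,$$
the latter by (2.2) and $z_1\ne0$.

The numbers $\varepsilon_j$ form a geometric sequence. Given $n$, we can therefore choose a sufficiently large $j$ with $M\ge n$ and $\varepsilon_j\asymp n^{-1/(p-2)}$. □

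Combining Theorems 3.3 and 4.2 gives a complete classification for this operator.

**Corollary 4.3.** *In Example 4.1, the quantity $\sup_{\|x_1-z\|\le1}D(z,x_n)$ decays geometrically if $z=0$ or $z$ has no zero coordinate. For every other $z$, it has exact order $n^{-q/(p-2)}$.*

**Example 4.4.** Let $E=\ell_p^4$ and $z=(1,1,0,0)$. Write $x=z+(a,b)$ with $a,b\in\mathbb R^2$. Let $R(b_1,b_2)=(-b_2,b_1)$ and $A=\omega I+R$. For $0<\eta\le1$ and $0\le\omega\le1$, define
$$F_{\eta,\omega}x=(\eta Aa,\ Ab).$$
These operators are monotone, have a common Lipschitz constant, and vanish only at $z$. The operator $F_{1,\omega}$ satisfies (C3), and it is strongly monotone if $\omega>0$.

**Theorem 4.5.** *In Example 4.4, the following hold.*

(i) *For $F_{1,0}$, some orbit satisfies $D(z,x_n)\asymp\|x_n-z\|^2\asymp n^{-1/(p-2)}$.*

(ii) *There is $c>0$ such that, for every $n$, some $F=F_{\eta,0}$ and some starting point with $\|x_1-z\|\le1$ satisfy $\min_{k\le n}\|Fx_k\|\ge c\,n^{-1/(2p-2)}$.*

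(iii) *Let $p>5$. Then (i) holds on a nonempty open set of starting points. For each sufficiently small $\omega>0$, the operator $F_{1,\omega}$ has a nonempty open set of starting points with $D(z,x_n)\asymp\|x_n-z\|^2\asymp n^{-q/(p-2)}$.*

*Proof.* Put $K=8-2/q$. For $\beta$ near $(1,1)$, define
$$\Gamma(\beta)=J^{-1}(kJ^{-1}\beta-J\beta),$$
where $k>0$ is determined by
$$\langle J^{-1}\beta,\beta+\Gamma(\beta)\rangle=\tfrac12\big(K+\|\beta\|_q^q/q\big).\tag{4.5}$$
The left side increases strictly from $0$ to $\infty$ with $k$. At $\beta=(1,1)$ we get $k=2$ and $\Gamma(\beta)=\beta$. By the implicit function theorem, $\Gamma$ is smooth near this point. We use coordinates $(\rho,s)$ given by $\beta=(\rho+s,\rho-s)$.

**Claim 1.** *There is a small box $B=\{\rho\in\mathcal I,\ |s|\le s_0\}$ around $(1,1)$ on which $|s(\Gamma(\beta))|<s_0$, with the following property. If $p>5$, then $\Gamma(B)\subset\operatorname{int}B$. If $p\le5$, then $\Gamma$ satisfies (2.5) on $B$.*

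The map $\Gamma$ commutes with interchanging the two coordinates. It therefore preserves the line $s=0$, and its derivative at $(1,1)$ is diagonal in $(\rho,s)$. By the same symmetry, $\partial k/\partial s=0$ there. Differentiating $J\Gamma=kJ^{-1}\beta-J\beta$ shows that the eigenvalue in the $s$-direction is
$$2(q-1)^2-1\in(-1,1).$$
Since the line $s=0$ is invariant, $\Gamma$ contracts $|s|$ by a fixed factor near $(1,1)$.

On the line $s=0$, equation (4.5) shows that $\Gamma$ acts by
$$\psi(\rho)=\Big(2-\frac1{2q}\Big)\rho^{1-q}-\Big(1-\frac1{2q}\Big)\rho,\qquad\psi'(1)=\frac32-2q.$$
If $p>5$, both eigenvalues lie in $(-1,1)$, and a small square will do.

If $p<5$, then $\psi'(1)<-1$. If $p=5$, then
$$\psi(1+h)=1-h+\tfrac14h^2-\tfrac3{16}h^3+O(h^4),$$
so $\psi(\psi(1+h))=1+h+\frac14h^3+O(h^4)$. In both cases, $\psi(\psi(\rho_+))>\rho_+$ for $\rho_+>1$ close to $1$. Take $\rho_-<1$ slightly larger than $\psi(\rho_+)$. Then $\psi(\rho_+)<\rho_-$ and $\psi(\rho_-)>\rho_+$. These inequalities persist for $|s|\le s_0$ if $s_0$ is small. This proves Claim 1.

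Take $c_0>0$ so small that $D(z,x)\le c_0$ implies $\|x-z\|\le\frac12$. This sublevel set is invariant under $V$, by Lemma 3.1. For its points with $a\ne0$, put $u=\eta Aa$ and define $\varepsilon=\varepsilon(a)>0$ by
$$K(\lambda\varepsilon)^q=\frac{\lambda^2}{2(p-1)}\sum_{i=1}^2u_i^2(1+a_i)^{2-p}.\tag{4.6}$$
Writing $|\cdot|$ for the Euclidean norm, we have $\varepsilon^q\asymp|u|^2\asymp\eta^2|a|^2$.

**Claim 2.** *Let $w=z+(a,\varepsilon\beta)$ with $\beta\in B$, and write $Vw=z+(a^+,b^+)$. If $\omega$ is small and then $\varepsilon$ is small, we have $a^+\ne0$ and*
$$-b^+/\varepsilon(a^+)=\Gamma(\beta)+O(\omega)+o(1),\qquad\kappa\lesssim\varepsilon^{p-q}/\tau.\tag{4.7}$$
*Here the constant in $O(\omega)$ is independent of $\omega$, and $o(1)\to0$ as $\varepsilon\to0$ for fixed $\omega$. Both are uniform in $\eta,a,\beta$.*

Subscripts $a$ and $b$ denote the two blocks. The right side of (4.6) is the leading Taylor term of the contribution of the first block to $d$. In the second block, $Jb=o(\varepsilon)$. Since $R$ commutes with $J^{-1}$ and preserves $\|\cdot\|_q$, we obtain
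$$|r_a|\lesssim|u|,\qquad r_b=(\lambda\varepsilon)^{q-1}\big(RJ^{-1}\beta+O(\omega)+o(1)\big),$$
$$d=(\lambda\varepsilon)^q\big(K+\|\beta\|_q^q/q+O(\omega)+o(1)\big).$$

The left side of (1.1) equals $\tau\omega(\eta|r_a|^2+|r_b|^2)$. Hence
$$\tau=1\quad\text{if }\omega=0,\qquad\tau\asymp\varepsilon^{2-q}/\omega\quad\text{if }\omega>0.\tag{4.8}$$
In either case, $\varepsilon^{2-q}/\tau=O(\omega)+o(1)$. Using $R^2=-I$, we find $|(Ft)_a|\lesssim|u|$ and
$$(Ft)_b=A(b-\tau r_b)=\tau(\lambda\varepsilon)^{q-1}v,\qquad v=J^{-1}\beta+O(\omega)+o(1).$$

Put $\beta^+=b^+/\varepsilon$ and $k=\kappa\tau\lambda^{q-1}\varepsilon^{q-p}$. Then (3.2) gives $J\beta^+=J\beta-kv$ and
$$\frac{\langle(Ft)_a,a-a^+\rangle}{\tau\lambda^{q-1}\varepsilon^q}+\langle v,\beta-\beta^+\rangle=\tfrac12\big(K+\|\beta\|_q^q/q\big)+O(\omega)+o(1).\tag{4.9}$$
Both terms on the left are nonnegative, and the second tends to infinity uniformly with $k$. Thus $k\lesssim1$, which is the bound on $\kappa$ in (4.7).

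By (4.8) and $p+q>4$, it follows that $\kappa/\tau\to0$. Since $|a^+-a|\lesssim\kappa|u|$, the first term in (4.9) is $O(\kappa/\tau)=o(1)$. The same estimate gives $a^+\ne0$ and $\varepsilon(a^+)/\varepsilon(a)\to1$. Comparing (4.9) with (4.5), by the implicit function theorem, proves Claim 2.

**Claim 3.** *If $\omega=0$ and $\eta^2c_0$ is small, some orbit satisfies $\pm b/\varepsilon(a)\in B$ forever. If $p>5$, this holds on an open set of starting points, also for small $\omega>0$.*

Define
$$\rho(x)=\frac{|b_1+b_2|}{2\varepsilon(a)},\qquad S=\Big\{x:a\ne0,\ D(z,x)\le c_0,\ \frac{|b_1-b_2|}{2\varepsilon(a)}\le s_0\Big\}.$$
On $S$ we have $\varepsilon^q\lesssim\eta^2c_0$. Also, $V$ commutes with $b\mapsto-b$.

Let $p>5$. Choose $\omega$ small, and then $\eta^2c_0$ small. Claims 1 and 2 show that $S\cap\rho^{-1}(\mathcal I)$ is invariant. This set has nonempty interior.

Let $p\le5$ and $\omega=0$. Then $\tau=1$, so $V$ is continuous on $S$. By Claims 1 and 2, Lemma 2.4 applies with $S_n=S$ and $M=\infty$. As the initial path, take
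$$z+\big(a,\varepsilon(a)\rho(1,1)\big),\qquad\rho\in\mathcal I,$$
for any fixed $a$ for which this path lies in $S$. This proves Claim 3.

**Claim 4.** *These orbits have the stated rates.*

By (2.1), $\Delta(w)\le\kappa\langle Ft,w-z\rangle$. If $\omega=0$, skew-symmetry and (2.3) give $\langle Ft,w-z\rangle=\langle Fw,r\rangle\asymp d$. Hence (4.7) yields
$$\Delta(w)\lesssim\varepsilon^p=(\varepsilon^q)^{p-1}.\tag{4.10}$$
If $\eta=1$ and $\omega>0$, then $\langle Ft,w-z\rangle\lesssim|a|^2+\tau\varepsilon^q\lesssim\varepsilon^q$. By (4.7) and (4.8),
$$\Delta(w)\lesssim\varepsilon^{p-2+q}=(\varepsilon^q)^{1+(p-2)/q}.\tag{4.11}$$

When $\eta=1$, we have $|b|\asymp\varepsilon=o(|a|)$, and so
$$D(z,w)\asymp\|w-z\|^2\asymp\varepsilon^q.$$
For small $c_0$, Lemma 2.3(ii) turns (4.10) and (4.11) into the lower bounds in (i) and (iii). The matching upper bounds come from Theorem 3.3.

For (ii), fix $c_0$ and choose the initial $a$ with $D(z,z+(a,0))=c_0/2$. For small $\eta$, the initial path lies in $S$. By (4.10), each step decreases $D(z,x_k)$ by at most a constant multiple of $\eta^{2p-2}$. Thus, for a fixed small $c_3>0$,
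$$D(z,x_k)\ge c_0/4\qquad(k\le c_3\eta^{2-2p}).$$
For these $k$, (2.4) gives $\|x_k-z\|\gtrsim1$, and therefore $\|Fx_k\|\gtrsim\eta$. Taking $\eta$ to be a small constant multiple of $n^{-1/(2p-2)}$ proves (ii). □

## 5. Conclusions

We have found three exact worst-case orders for Algorithm 1.1 on unconstrained Lipschitz problems in $L^p$, $p>2$. Linear convergence fails already for $Fx=x-z$ in the plane when exactly one coordinate of $z$ vanishes. The lower bounds concern this method and not the difficulty of the problems: Proposition 3.4 improves all three orders by changing the trial direction and the quantity used in the line search and the cut.

Our upper bounds do not cover proper constraint sets, a nontrivial asymptotically nonexpansive mapping, or the anchored algorithms of [6, 7]. For $2<p\le5$ and $T_i=I$, we have not shown that the order $n^{-q/(p-2)}$ is attained along a single orbit of a strongly monotone problem, nor determined the rate from typical starting points.
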